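# Characterizing Data Shapley's Success in Data Selection: Tiers and Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley selects good training data for some utility functions and poor data for others. Existing theory offers sufficient conditions for success, and a heuristic that fits a monotone function of one additive score. We give a condition that is both necessary and sufficient. Cut a ranking of $n$ points into $O(\varepsilon^{-2}\log^2 n)$ consecutive tiers, at positions that depend only on $n$ and $\varepsilon$. For every utility in $[0,1]$, the regret of following the ranking over well-spread distributions of selection tasks equals, up to $\varepsilon$, the error of the best order-preserving function of the tier counts. This number of tiers is optimal up to a constant factor. One additive score is not enough: Data Shapley can be optimal in every task while such models explain a vanishing fraction of the variance. As consequences, a ranking can be tested with polylogarithmically many retrainings, and its regret can be estimated from $\exp(\widetilde\Theta(\sqrt{\log n}))$ random utility samples.

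## 1. Introduction

**Data Shapley and data selection.** Data Shapley scores each training point by its average marginal contribution to model performance (Ghorbani & Zou, 2019; Jia et al., 2019). Practitioners then keep or buy the points with the highest scores. Wang et al. (2024) showed that this practice has no guarantee for unrestricted utility functions. They also showed that it is optimal for *monotonically transformed modular* (MTM) functions, and proposed the residual of an MTM fit as a predictor of success.

**Motivation.** That predictor is one-sided, since a poor fit need not mean poor selection. Wang et al. left open the problem of finding necessary and sufficient conditions. Later work gives further sufficient conditions (Chi et al., 2025; Tian et al., 2026) and exact failure rates in a particular model (Bai & Zhi, 2026). The converse question remains. If a ranking selects data well, what must the utility look like? And can this be checked without an exponential number of retrainings?

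The paper makes three contributions.

**Optimal selection does not require an MTM structure.** Data Shapley is optimal for all pools, budgets and previously owned datasets exactly when the utility is *complete* in the sense of voting theory. This step is elementary. We then show that such utilities can be asymptotically uncorrelated with every bounded MTM function (Section 3).

**A necessary and sufficient structural condition.** Our main result identifies the model that should replace MTM. For every utility and every ranking, selection regret is within $\varepsilon$ of the fitting residual of a *tier model*. Such a model sees only how many points a dataset takes from each of $O(\varepsilon^{-2}\log^2n)$ fixed intervals of the ranking. We prove a matching lower bound on the number of intervals (Section 4).

**Predicting effectiveness with few retrainings.** We give a test of a ranking that uses $(\varepsilon^{-1}\log n)^{O(1)}$ retrainings. For comparison, one permutation of the usual Shapley estimator uses $n$. If only random utility samples are available, $n^{o(1)}$ of them suffice to estimate the regret, and we determine the exponent up to a $\log\log n$ factor (Section 5).

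None of these results assumes anything about the learning algorithm.

## 2. Background

**Utility functions and notation.** Let $N=\{1,\dots,n\}$, $n\ge3$, be the training set and $v:2^N\to[0,1]$ the utility. One evaluation of $v$ is one retraining. We write $S\cup i$ for $S\cup\{i\}$ and $[t]$ for $\{1,\dots,t\}$. For $1\le k\le n-1$, let $\Omega_k$ be the family of size-$k$ subsets with the uniform distribution, and let $\|f\|_1=\mathbb E_{S\in\Omega_k}|f(S)|$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Data Shapley.** The Shapley value of $i$ is $\phi_i=\frac1n\sum_{A\subseteq N\setminus i}\binom{n-1}{|A|}^{-1}[v(A\cup i)-v(A)]$. Collecting terms gives

$$\phi_i-\phi_j=\frac1{n-1}\sum_{A\subseteq N\setminus\{i,j\}}\binom{n-2}{|A|}^{-1}\big[v(A\cup i)-v(A\cup j)\big].\tag{1}$$

A *Shapley ranking* sorts the points by decreasing $\phi_i$, breaking ties arbitrarily. Whenever a ranking is fixed, we relabel the points so that $1$ is best and $n$ is worst.

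**The MTM heuristic.** An MTM function has the form $\tilde v(S)=f(w_0+\sum_{i\in S}w_i)$ with $f$ nondecreasing. Its normalized residual is $\bar{\mathcal R}_v(\tilde v)=\mathbb E(v-\tilde v)^2/\operatorname{Var}v$, for $S$ uniform on $2^N$. The consistency index $\mathrm{cor}_\rho(v)$ is the correlation of $v(S)$ and $v(S')$, where $S'$ flips each membership of $S$ independently with probability $(1-\rho)/2$.

## 3. When Is Data Shapley Optimal for Data Selection?

### 3.1 A Framework of Selection Tasks

Asking only that the top-$k$ sets of $N$ be optimal imposes almost no structure. Take any $v$ and raise its values on the $n-1$ top-$k$ sets to $1$. By (1), the ranking is still a Shapley ranking, and it is now optimal for every $k$. We therefore consider the wider range of decisions for which data values are reused.

**Definition 1 (Selection task).** A task consists of an owned set $A$ and pools $P_1,\dots,P_r$, all disjoint, with budgets $k_j\le|P_j|$. A feasible dataset consists of $A$ and exactly $k_j$ points from each $P_j$. A ranking chooses the $k_j$ best points of each $P_j$.

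This covers ordinary top-$k$ selection, acquisition from a vendor, and selection with class quotas.

An *upgrade* replaces a point $j\in S$ by a point $i\notin S$ with $i<j$. Write $S\preceq T$ if $T$ arises from $S$ by a sequence of upgrades. Then

$$S\preceq T\iff\text{there is a task in which $S$ is feasible and the ranking chooses $T$.}\tag{2}$$

The implication from right to left is clear. For the converse, $S\preceq T$ gives $|S\cap[t]|\le|T\cap[t]|$ for all $t$. Hence the $j$-th point of $T\setminus S$ precedes the $j$-th point of $S\setminus T$. Make each such pair a pool with budget one, and take $A=S\cap T$.

We call a function $u$ *isotone* if $S\preceq T$ implies $u(S)\le u(T)$. Isotonicity only compares sets of equal size, so harmful data is allowed.

### 3.2 Analysis

**Definition 2 (Complete utility).** A utility is *complete* if, for each pair $i,j$, the difference $v(A\cup i)-v(A\cup j)$ does not take both signs as $A$ ranges over subsets of $N\setminus\{i,j\}$.

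**Theorem 3.** *The following are equivalent.*

*(a) Every Shapley ranking chooses optimally in every task.*

*(b) Some ranking chooses optimally in every single-pool task.*

*(c) The utility $v$ is complete.*

*If $v$ is nondecreasing under inclusion and has no ties among sets of equal size, these are also equivalent to:*

*(d) For all disjoint $A,P$ and strictly increasing $f$, the Shapley values recomputed for the game $X\mapsto f(v(A\cup X))$ on $P$ select optimally at every budget.*

The equivalence of (a)–(c) restates classical facts about the desirability relation (Isbell, 1958; Diffo Lambo & Moulen, 2002). Part (d) shows that the same class appears when values are recomputed for each pool and each scale of measurement.

Completeness is a list of exponentially many inequalities, so it offers neither a model to fit nor an efficient test. One might hope that complete utilities are at least close to MTM functions. They need not be.

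**Theorem 4.** *There are complete utilities $v_n:2^{[n]}\to\{0,1\}$, nondecreasing under inclusion, such that $\operatorname{Var}v_n\to1/4$,*

$$\inf_{\tilde v\ \mathrm{MTM}}\bar{\mathcal R}_{v_n}(\tilde v)\to1,\qquad\text{and}\qquad\mathrm{cor}_\rho(v_n)\to0\quad\text{for every fixed }\rho\in[0,1).$$

On these utilities both diagnostics indicate no structure at all, although Data Shapley never makes a mistake.

## 4. What Structure Does Successful Selection Force?

### 4.1 The Regret of a Ranking

Real utilities are unlikely to be exactly complete, so we need a quantitative notion. By (2), a pair $S\preceq T$ describes a task in which the ranking chose $T$ and passed over $S$.

**Definition 5 (Regret).** A *workload* is a distribution on pairs $S\preceq T$ in $\Omega_k$. It is *$K$-spread* if each of its two marginals gives every set probability at most $K/|\Omega_k|$. The regret of the ranking is

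$$\mathrm{Reg}_k(v)=\tfrac12\max_{\text{2-spread workloads}}\mathbb E\,[v(S)-v(T)].$$

The choice $K=2$ is a normalization: every $K$-spread workload has expected loss at most $K\,\mathrm{Reg}_k(v)$ (Lemma 11). A Shapley ranking has zero regret at all sizes exactly when $v$ is complete.

### 4.2 Tier Models

**Definition 6 (Tier model).** *Tiers* are consecutive intervals $I_1,\dots,I_m$ that partition the ranking. A *tier model* is an isotone function $u:\Omega_k\to[0,1]$ that depends only on the counts $|S\cap I_1|,\dots,|S\cap I_m|$. The *tier residual* $\mathrm{Res}_k(v)$ is the minimum of $\|v-u\|_1$ over tier models.

Let $S^\circ$ denote the image of $S$ under independent uniform permutations of the tiers.

**Theorem 7 (Main theorem).** *For every $n$ and $\varepsilon\in(0,1/2]$ there is an explicit partition of the ranks into $m\le C\varepsilon^{-2}\log^2n$ tiers such that, for every utility, every ranking and every size $k$,*

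$$\mathrm{Reg}_k(v)\le\mathrm{Res}_k(v)\le\mathrm{Reg}_k(v)+\varepsilon.$$

*Moreover, $\mathbb E|u(S)-u(S^\circ)|\le\varepsilon$ for every isotone $u:\Omega_k\to[0,1]$.*

Thus Data Shapley has small regret if and only if a tier model fits well. The second inequality is the converse that the MTM heuristic lacks. The tiers are short near both ends of the ranking: a tier at distance $t$ from the nearer end has length about $\max\{1,\varepsilon^2t/\log n\}$.

**Why Theorem 7 holds.** Generate a random dataset from the top down. First decide how many points come from each half of the ranking, then from each quarter, and so on. An isotone utility is monotone in each of these $n-1$ independent decisions. Monotonicity alone would allow total influence of order $\sqrt n$. Here, however, the influence of a decision is controlled by a difference of average data values between two adjacent intervals. These differences telescope along each level of the tree. The total influence is therefore $O(\sqrt{\log n})$, and all but $\varepsilon$ of it comes from $O(\varepsilon^{-2}\log n)$ decisions per level.

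The number of tiers cannot be reduced, even if they are tailored to the utility.

**Theorem 8.** *Let $n$ be even and sufficiently large, and let $e^{-c\sqrt{\log n}}\le\varepsilon\le c$. There is a complete $\{0,1\}$-valued utility $v$, nondecreasing under inclusion and with Shapley ranking $1,\dots,n$, with the following property. For every partition of the ranking into at most $c\,\varepsilon^{-2}\log^2n$ intervals, every function $u$ of the interval counts has $\|v-u\|_1>\varepsilon$ on $\Omega_{n/2}$.*

**Remark 1 (Scale).** Validation accuracy often varies little across random subsets. Isotonicity is unchanged by strictly increasing rescaling, so one may apply the theorem to the percentile of $v(S)$ within $\Omega_k$. Regret and $\varepsilon$ are then measured on the percentile scale.

**Remark 2 (Voting games).** Let $v$ be a complete simple game, and round $\mathbb E[v(S^\circ)\mid S]$ at $1/2$. Averaging and rounding preserve both isotonicity and monotonicity under inclusion. Since $\min\{\alpha,1-\alpha\}\le2\alpha(1-\alpha)$, the result disagrees with $v$ on at most an $\varepsilon$ fraction of the coalitions of each size. So every complete simple game is $\varepsilon$-close to one with $O(\varepsilon^{-2}\log^2n)$ types of voters.

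## 5. Predicting Data Shapley's Effectiveness with Few Retrainings

The results of this section apply to any fixed ranking, including one from estimated Shapley values.

### 5.1 A Test with Chosen Subsets

Take the $m$ tiers of Theorem 7 at accuracy $\varepsilon/8$. The test uses two statistics. One sample of either costs two retrainings.

**Shuffling within tiers.** Let $B=\mathbb E|v(S)-v(S^\circ)|$.

**Trading between two tiers.** Draw a uniform pair $a<b$ and a uniform $S\in\Omega_k$, and let $\ell=|S\cap(I_a\cup I_b)|$. Put each of $I_a,I_b$ in uniformly random order. Let $S[z]$ consist of $S\setminus(I_a\cup I_b)$, the first $z$ points of $I_a$, and the first $\ell-z$ points of $I_b$. Draw $H,H'$ independently from the law of $|X\cap I_a|$, where $X$ is a uniform $\ell$-subset of $I_a\cup I_b$. Set

$$V=\mathbb E\big(v(S[\min\{H,H'\}])-v(S[\max\{H,H'\}])\big)_+.$$

Each trade is a single-pool task whose pool is the symmetric difference of the two datasets.

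**Theorem 9.** *For every utility, ranking, size $k$ and $\varepsilon\in(0,1/2]$,*

$$\mathrm{Reg}_k(v)\le B+m^2\sqrt{2V},\qquad B\le2\,\mathrm{Reg}_k(v)+\varepsilon/8,\qquad V\le2\,\mathrm{Reg}_k(v).$$

*Consequently $O(m^4/\varepsilon^2)=(\varepsilon^{-1}\log n)^{O(1)}$ nonadaptive retrainings distinguish $\mathrm{Reg}_k(v)\le\varepsilon^2/(32m^4)$ from $\mathrm{Reg}_k(v)\ge\varepsilon$ with probability at least $0.9$.*

### 5.2 What Can Random Utility Samples Reveal?

Now suppose that we only see independent pairs $(S,v(S))$ with $S$ uniform on $\Omega_k$.

**Theorem 10.** *Let $\varepsilon\in(0,1/2]$, and require success probability $0.9$.*

*(a) Given a ranking, $\exp\big(C\varepsilon^{-2}\sqrt{\log n}\,\log(\varepsilon^{-1}\log n)\big)$ samples suffice to estimate $\mathrm{Reg}_k(v)$ within $\varepsilon$ and to output a tier model $u$ with $\|v-u\|_1\le\mathrm{Reg}_k(v)+\varepsilon$. For fixed $\varepsilon$ the running time is quasi-polynomial in $n$.*

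*(b) For a sufficiently small constant $\varepsilon$, large even $n$ and $k=n/2$, estimating the regret within $\varepsilon$ requires $\exp(c\sqrt{\log n})$ samples. This holds even if the given ranking is promised to be the Shapley ranking.*

*(c) For fixed $\varepsilon$, and with no ranking given, $O(n\log\log n)$ samples suffice to estimate the smallest regret of any ranking within $\varepsilon$, and to find a ranking within $\varepsilon$ of that minimum.*

Part (c) separates two causes of failure: a poor choice of valuation method, and a utility for which no ranking works.

## 6. Conclusion & Limitations

A ranking selects data well across tasks exactly when the utility is close to an isotone function of a few tier counts. The number of tiers needed in the worst case is $\Theta(\varepsilon^{-2}\log^2n)$, and this structure allows a ranking to be tested with polylogarithmically many retrainings.

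**Limitations.** Small positive regret is a guarantee over spread workloads. It does not certify one particular dataset, such as the top-$k$ set of all of $N$, whose utility can be altered with almost no effect on any average. Theorem 8 concerns partitions into intervals. The exponents in Theorem 9 are large, and the procedure in Theorem 10(c) is not computationally efficient. We treat utility evaluations as exact and report no experiments.

**Future works.** It would be useful to find the optimal cost of the test, to make Theorem 10(a) run in polynomial time, and to measure how many tiers real learning problems need.

## A. Extended Related Works

### A.1 Data Values for Selection

Beyond the MTM condition of Wang et al. (2024), Chi et al. (2025) give an approximation guarantee for submodular utilities of small curvature. Tian et al. (2026) study when the sum of a dataset's Shapley values predicts its utility. Theorem 4 shows that prediction by a monotone function of such a sum is not necessary for optimal selection. Bai and Zhi (2026) quantify the loss of top-$k$ selection in a latent-mode model. Saunshi et al. (2023) estimate the residual of a linear datamodel without fitting it. Section 5 has a similar aim, for a quantity that characterizes selection regret.

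### A.2 Complete Games, Shifted Families and Monotonicity

Complete Boolean utilities appear as complete simple games, regular Boolean functions and shifted families. Carreras and Freixas (1996) parametrize complete games by their voter types. Einy and Haimanko (2026) obtain approximate weightedness from a stronger, coalition-level completeness assumption together with large player classes. Frankl and Kupavskii (2020) approximate shifted families with intersection properties by juntas. We know of no earlier approximation of all complete games by polylogarithmically many types, and no earlier polylogarithmic test for shiftedness. The general poset tester of Fischer et al. (2002) uses $O(\sqrt{|\Omega_k|/\varepsilon})$ queries.

Several tools below are borrowed.

- Theorem 7 is analogous to Birgé's (1987) fixed partition for monotone densities, and the top-down sampling is the dyadic scheme of Komlós et al. (1975).
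- Lemma 11 is the known duality between distance to monotonicity and matchings of violated pairs (Fischer et al., 2002; Berman et al., 2014).
- The statistic $B$ is a form of symmetric influence (Blais et al., 2012). The repair argument combines shifting (Frankl, 1987) with the sorting approach of Goldreich et al. (2000).
- Learning from an influence bound follows Bshouty and Tamon (1996), with binning as in Harms and Yoshida (2022). Lange and Vasilyan (2023) use low-degree approximation to estimate distance to monotonicity on the cube.
- Theorem 4 uses a statistic of Darling–Erdős (1956) type, and the asymptotic orthogonality of noise-sensitive and noise-stable functions (Benjamini et al., 1999).
- The lower bounds adapt Talagrand's (1996) random DNF. Mossel and O'Donnell (2003) used it for noise sensitivity, and Black (2024) for sampling lower bounds.

The main new ingredient is Lemma 12.

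## B. Deferred Proofs

Throughout, $x_i=\mathbf 1[i\in S]$.

### B.1 Proof of Theorem 3

Clearly (a) implies (b). The tasks with pool $\{i,j\}$ and budget one show that (b) implies (c). Under (c), the terms of (1) have a common sign, so $\phi_i\ge\phi_j$ forces all of them to be nonnegative. Thus $v$ is isotone for every Shapley ranking, and (2) gives (a). The games in (d) inherit completeness, so (c) also implies (d).

Now assume the extra hypotheses, and suppose that (c) fails for $i,j$. The difference $v(A\cup i)-v(A\cup j)$ never vanishes, so it changes sign between some $A$ and $A\cup\ell$. Let $P=\{i,j,\ell\}$. For $y\in P$ put $a_y=v(A\cup y)$ and $b_y=v(A\cup(P\setminus y))$. After exchanging $i$ and $j$ if necessary,

$$a_j<a_i\le b_j<b_i.$$

By (1), the recomputed Shapley values on $P$ are ordered as the numbers $f(a_y)-f(b_y)$.

If $a_\ell<a_i$, then $i$ is the unique best single point. Let $f$ be a unit step located in $(b_j,b_i)$. Then $j$ ranks strictly above $i$, so selection with budget one fails.

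If $a_\ell>a_i$, let $f$ be a unit step located in $(a_j,a_i)$. All six values except $a_j$ map to $1$, so $j$ ranks strictly last. Selection with budget two obtains $b_j<b_i$ and fails.

In both cases, adding a small multiple of the identity makes $f$ strictly increasing and preserves the failure. ∎

### B.2 Proof of Theorem 4

Let $\Phi$ be the standard normal distribution function. Fix an integer $r\ge1$, define $\theta$ by $\Phi(\theta)^r=1/2$, and let $t_l=\lfloor n^{l/r}\rfloor$. Set

$$v(S)=\mathbf 1\Big[\max_{1\le l\le r}\ t_l^{-1/2}\textstyle\sum_{i\le t_l}(2x_i-1)>\theta\Big].$$

This function is isotone and nondecreasing under inclusion.

As $n\to\infty$, the normalized sums for $(S,S')$ converge jointly to $r$ independent pairs $(G,G')$ of standard normals with correlation $\rho$. Hence $\Pr[v=0]\to1/2$ and $\Pr[v(S)=v(S')=0]\to(1-2\alpha+\alpha')^r$, where $\alpha=1-\Phi(\theta)$ and $\alpha'=\Pr[G>\theta,G'>\theta]$. As $r\to\infty$, we have $r\alpha\to\ln2$ and

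$$\alpha'\le\Pr[G+G'>2\theta]=1-\Phi\big(\theta\sqrt{2/(1+\rho)}\big)=o(\alpha).$$

So $(1-2\alpha+\alpha')^r\to1/4$, and the limiting correlation tends to zero. By its Fourier expansion, $\mathrm{cor}_\rho$ is nonnegative and nondecreasing in $\rho$. Diagonalizing along $\rho=1-1/j$ gives $v_n$ with $\operatorname{Var}v_n\to1/4$ and $\mathrm{cor}_\rho(v_n)\to0$ for all $\rho<1$.

Let $T_\rho g(S)=\mathbb E[g(S')\mid S]$. Peres (2004) proved that every linear threshold function $g:2^N\to\{0,1\}$ satisfies $\Pr[g(S)\ne g(S')]\le C\sqrt{1-\rho}$. By Jensen's inequality, the same bound holds for $\mathbb E(g-T_\rho g)^2$. Also $\operatorname{Var}T_\rho v_n=\mathrm{cor}_{\rho^2}(v_n)\operatorname{Var}v_n$. Therefore

$$\operatorname{Cov}(v_n,g)=\operatorname{Cov}(v_n,g-T_\rho g)+\operatorname{Cov}(T_\rho v_n,g)\le C(1-\rho)^{1/4}+\sqrt{\mathrm{cor}_{\rho^2}(v_n)}.$$

Letting $n\to\infty$ and then $\rho\to1$ shows that $\sup_g\operatorname{Cov}(v_n,g)\to0$.

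Clipping an MTM function to $[0,1]$ does not increase its residual, and a clipped MTM function $\tilde v=\int_0^1\mathbf 1[\tilde v>t]\,dt$ is an average of threshold functions. Thus $\mathbb E(v_n-\tilde v)^2\ge\operatorname{Var}v_n-2\operatorname{Cov}(v_n,\tilde v)\ge\operatorname{Var}v_n-o(1)$, uniformly in $\tilde v$. The constant $\mathbb Ev_n$ has normalized residual $1$. ∎

### B.3 Regret as a Distance

**Lemma 11.** *We have $\mathrm{Reg}_k(v)=\min\|v-u\|_1$, the minimum being over isotone $u:\Omega_k\to[0,1]$. Every $K$-spread workload has expected loss at most $K\,\mathrm{Reg}_k(v)$.*

*Proof.* Call the minimum $\delta$. By clipping, it is unchanged if $u$ may take any real values. For isotone $u$ and $S\preceq T$,

$$v(S)-v(T)\le(v-u)_+(S)+(u-v)_+(T).$$

So a $K$-spread workload loses at most $K\delta$.

By linear programming duality, $|\Omega_k|\delta$ is the maximum of $\sum_{S\prec T}\gamma(S,T)[v(S)-v(T)]$ over flows $\gamma\ge0$ whose net outflow at each set lies in $[-1,1]$. The constraint matrix is totally unimodular, so there is an integral optimum. Choose one of least total flow. No set has both inflow and outflow, since transitivity would allow a shortcut with the same objective. Hence the flow is a family of disjoint pairs.

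Give each such pair probability $2/|\Omega_k|$, and give $(S,S)$ probability $1/|\Omega_k|$ for each unmatched $S$. This is a 2-spread workload with loss $2\delta$. ∎

### B.4 Proof of Theorem 7

**The tree.** Split $N$ into two intervals whose sizes differ by at most one, and recurse down to singletons. Call an interval $J$ of this tree a *node* if $|J|\ge2$. Its left and right children $J^-,J^+$ have size at least $|J|/3$. Nodes have depth $d<h:=\lceil\log_2n\rceil$. At such a depth there are $2^d$ intervals, each of size $\lfloor b_d\rfloor$ or $\lceil b_d\rceil$, where $b_d=n/2^d>1$. These sizes lie in $[b_d/2,2b_d]$.

**Top-down sampling.** Give each node an independent uniform variable $U_J\in(0,1)$. The root receives the count $k$. A node with count $n_J$ passes $H_J$ to $J^-$ and $n_J-H_J$ to $J^+$. Here $H_J$ is the $U_J$-quantile of the hypergeometric law of $|X\cap J^-|$, for a uniform $n_J$-subset $X\subseteq J$. The singletons with count one form a set $S(U)$, which is uniform on $\Omega_k$.

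Let $\mathrm{Inf}_J(u)$ be the expected absolute change of $u(S(U))$ when $U_J$ alone is resampled. A node is *$q$-coarse* if it is among the first $q$ or last $q$ intervals at its depth, and *$q$-fine* otherwise. For $q=0$ all nodes are fine.

**Lemma 12.** *If $u:\Omega_k\to[0,1]$ is isotone, then $u(S(U))$ is nondecreasing in each $U_J$. For every integer $q\ge0$,*

$$\sum_{J\ q\text{-fine}}\mathrm{Inf}_J(u)\le C\sqrt{\frac{\log n}{q+1}}.$$

*Proof.* We may assume $q<n$, since otherwise the sum is empty.

*Step 1: monotonicity.* Adding a uniform new point to a uniform subset of $J$ gives a uniform subset of the next size, and raises $|X\cap J^-|$ by $0$ or $1$. So each quantile also rises by $0$ or $1$. By induction from the leaves, with $U$ fixed, raising the count of an interval by one adds one point to its selected set and removes none.

Now fix all variables except $U_J$. Raising $H_J$ by one adds a point of $J^-$ and removes a point of $J^+$, which is an upgrade. Thus $u(S(U))$ is a nondecreasing function of $H_J$, and hence of $U_J$.

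*Step 2: a one-dimensional inequality.* Let $H,H'$ be i.i.d. bounded integer variables and let $g$ be nondecreasing. We claim that

$$\mathbb E|g(H)-g(H')|\le\frac{2\operatorname{Cov}(g(H),H)}{\max\{1,\frac12\mathbb E|H-H'|\}}.\tag{3}$$

Both sides are linear in the increments of $g$, so it suffices to treat $g(H)=\mathbf 1[H>z]$ for an integer $z$ with $\alpha=\Pr[H>z]\in(0,1)$. The left side is then $2\alpha(1-\alpha)$. The covariance is $\alpha(1-\alpha)\Delta$, where

$$\Delta=\mathbb E[H-z\mid H>z]+\mathbb E[z-H\mid H\le z].$$

We have $\Delta\ge1$ and $\Delta\ge\mathbb E|H-z|\ge\frac12\mathbb E|H-H'|$, which proves (3).

*Step 3: from influences to linear statistics.* Let $\beta_i=\operatorname{Cov}(u,x_i)$. Isotonicity gives $\beta_1\ge\dots\ge\beta_n$. Write $\bar\beta(I)$ for the average of $\beta$ over $I$. Given all variables except $U_J$, the conditional covariance of $u$ and $H_J$ is nonnegative by Step 1. Its expectation is

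$$\kappa_J=\mathbb E\Big[u\cdot\Big(H_J-n_J\frac{|J^-|}{|J|}\Big)\Big]=\frac{|J^-||J^+|}{|J|}\big(\bar\beta(J^-)-\bar\beta(J^+)\big).$$

By (3), every node satisfies

$$\mathrm{Inf}_J(u)\le2\kappa_J.\tag{4}$$

Put $p=k/n$, $s=p(1-p)$ and $\lambda_d=sb_d$. Call the depth $d$ *large* if $\lambda_d\ge64\ln n$, and let $J$ have large depth. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). By the Chernoff bound, outside an event of probability $2e^{-\lambda_d/16}\le2n^{-4}$ we have $n_J\ge p|J|/2$ and $|J|-n_J\ge(1-p)|J|/2$. In that case the conditional variance of $H_J$ is

$$\sigma^2=\frac{|J^-||J^+|}{|J|^2}\cdot\frac{n_J(|J|-n_J)}{|J|-1}\ge\frac29\cdot\frac{s|J|}4\ge\frac{\lambda_d}{36}\ge1.$$

For two conditionally independent copies of $H_J$, the Bernoulli representation gives $\mathbb E(H-H')^4\le12\sigma^4+2\sigma^2\le14\sigma^4$. Hölder's inequality then gives $\mathbb E|H-H'|\ge(2\sigma^2)^{3/2}/(14\sigma^4)^{1/2}\ge3\sigma/4$. So at large depths, (3) yields

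$$\mathrm{Inf}_J(u)\le C\kappa_J/\sqrt{\lambda_d}+2n^{-4}.\tag{5}$$

*Step 4: telescoping.* From now on, consider only depths that contain a fine node. Let $t_d=\lceil(q+1)b_d/6\rceil$. The left child of the first fine node at depth $d$ ends at an integer position at least $qb_d/2+b_d/6$, hence at least $t_d$. Since $\beta$ is nonincreasing, its average on that child is at most its average on the first $t_d$ positions. Symmetrically, its average on the right child of the last fine node is at least its average on the last $t_d$ positions.

If $J$ lies to the left of $J'$, then $\bar\beta(J^+)\ge\bar\beta(J'^-)$. The differences in $\kappa_J$ therefore telescope:

$$\sum_{J\text{ fine at depth }d}\kappa_J\le b_d\langle a_d,\beta\rangle,\qquad a_d=\frac{\mathbf 1_{\text{first }t_d}-\mathbf 1_{\text{last }t_d}}{t_d}.\tag{6}$$

*Step 5: summing over depths.* For $a\in\mathbb R^n$ with mean $\bar a$, we have $\operatorname{Var}\langle a,x\rangle=\frac{sn}{n-1}\sum_i(a_i-\bar a)^2\le2s\|a\|_2^2$. As $\operatorname{Var}u\le1/4$,

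$$\langle a,\beta\rangle=\operatorname{Cov}(u,\langle a,x\rangle)\le\sqrt s\,\|a\|_2.\tag{7}$$

Since $\|a_d\|_2\le2/\sqrt{t_d}$, inequalities (4), (6) and (7) bound the contribution of depth $d$ by $C\sqrt{\lambda_d/(q+1)}$. Over the depths that are not large, this is a geometric series with sum at most $C\sqrt{\log n/(q+1)}$.

There are fewer than $n$ nodes. By (5), (6) and (7), the large depths contribute at most

$$2n^{-3}+\frac C{\sqrt s}\Big\langle\sum_{d\text{ large}}\sqrt{b_d}\,a_d,\ \beta\Big\rangle\le2n^{-3}+C\Big\|\sum_{d\text{ large}}\sqrt{b_d}\,a_d\Big\|_2.$$

Finally, $\langle\mathbf 1_{[t]}/t,\mathbf 1_{[t']}/t'\rangle=1/\max\{t,t'\}$, and likewise for suffixes. So the squared norm is at most

$$4\sum_{d,d'}\frac{\sqrt{b_db_{d'}}}{\max\{t_d,t_{d'}\}}\le\frac{24}{q+1}\sum_{d,d'<h}2^{-|d-d'|/2}\le\frac{Ch}{q+1}.$$

The term $2n^{-3}$ is absorbed because $q<n$. ∎

*Proof of Theorem 7.* Choose $q=\lceil C\varepsilon^{-2}\log n\rceil$ so that the bound in Lemma 12 is at most $\varepsilon$. The parent of a coarse node is coarse. Define the tiers to be those children of coarse nodes that are not themselves coarse nodes. They partition $N$, and there are at most $2qh+1\le C\varepsilon^{-2}\log^2n$ of them.

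Given the coarse variables, the tier counts are fixed and $S(U)$ is uniform among sets with those counts. Resampling all fine variables therefore produces a pair distributed as $(S,S^\circ)$. Resampling them one at a time and using Lemma 12 gives $\mathbb E|u(S)-u(S^\circ)|\le\varepsilon$ for isotone $u$.

Let $\bar u(S)=\mathbb E[u(S^\circ)\mid S]$, so that $\|u-\bar u\|_1\le\varepsilon$. An upgrade within a tier leaves $\bar u$ unchanged. An upgrade across tiers remains an upgrade when the same tier-preserving permutation is applied to both sets. Hence $\bar u$ is a tier model.

Taking $u$ to be the minimizer in Lemma 11 gives $\mathrm{Res}_k\le\mathrm{Reg}_k+\varepsilon$. The other inequality holds because tier models are isotone. ∎

### B.5 Proof of Theorem 9

For a function $f$ on $\Omega_k$, write $i\trianglerighteq j$ if $f(A\cup i)\ge f(A\cup j)$ for all $(k-1)$-sets $A\subseteq N\setminus\{i,j\}$. For $a<b$, let $\mathcal M_{ab}$ be the class of functions with $i\trianglerighteq j$ for all $i\in I_a$ and $j\in I_b$.

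**Lemma 13.** *If $g:\Omega_k\to[0,1]$ depends only on tier counts, then some tier model $u$ satisfies $\|g-u\|_1\le2\sum_{a<b}\operatorname{dist}_1(g,\mathcal M_{ab})$.*

*Proof.* The shift $\sigma_{ij}$ replaces each pair of values $f(A\cup i),f(A\cup j)$ by their maximum and minimum, respectively, and leaves the other values alone. It is an $L_1$ contraction and establishes $i\trianglerighteq j$. For $l,l'\notin\{i,j\}$ it preserves each of the following:

1. the relation $l\trianglerighteq l'$;
2. the relation $i\trianglerighteq l$;
3. the relation $l\trianglerighteq j$;
4. the conjunction of $i\trianglerighteq l$ and $j\trianglerighteq l$.

Item 1 holds because maximum and minimum are monotone. For the others, fix the part $X$ of a set outside $P=\{i,j,l\}$. Only sets with one or two points of $P$ matter. For $y\in P$, put $\alpha_y=f(X\cup y)$ in the first case and $\alpha_y=-f(X\cup(P\setminus y))$ in the second. In both cases $y\trianglerighteq y'$ requires $\alpha_y\ge\alpha_{y'}$, and the shift replaces $(\alpha_i,\alpha_j)$ by its maximum and minimum. Items 2–4 follow.

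Let $R_{ab}$ be the composition, in any order, of all $\sigma_{ij}$ with $i\in I_a$ and $j\in I_b$. For $b=m,m-1,\dots,2$ in turn, apply all $R_{ab}$ with $a<b$. Call the result of this process on $g$ the function $g^*$. During stage $b$, items 1–3 preserve every relation already established from an earlier tier to $I_b$. During subsequent stages, items 1 and 4 preserve these relations. So $g^*$ is nondecreasing under all upgrades across tiers.

Its average $u$ over tier-preserving permutations is therefore a tier model. This averaging is a contraction that fixes $g$, so $\|g-u\|_1\le\|g-g^*\|_1$.

For contractions $R,R'$ we have $\|g-R'Rg\|_1\le\|g-R'g\|_1+\|g-Rg\|_1$. By induction, $\|g-g^*\|_1\le\sum_{a<b}\|g-R_{ab}g\|_1$. Since $R_{ab}$ is a contraction fixing every member of $\mathcal M_{ab}$, each summand is at most $2\operatorname{dist}_1(g,\mathcal M_{ab})$. ∎

*Proof of Theorem 9.* We first record a fact about a measurable $G:[0,1]\to[0,1]$. For independent uniform $Y,Y'$, put $\nu=\mathbb E\big(G(\min\{Y,Y'\})-G(\max\{Y,Y'\})\big)_+$. Let $G^*$ be the increasing rearrangement of $G$. The sets $\{G>t\ge G^*\}$ and $\{G^*>t\ge G\}$ have a common measure $y_t$, and the first lies to the left of the second. Thus $\nu\ge\int_0^12y_t^2\,dt$, and

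$$\|G-G^*\|_1=\int_0^12y_t\,dt\le\sqrt{2\nu}.\tag{8}$$

Let $g(S)=\mathbb E[v(S^\circ)\mid S]$, so that $\|v-g\|_1\le B$. Fix $a<b$ and the counts in all other tiers. Then $g$ is a function of the hypergeometric variable $|S\cap I_a|$. Compose it with the quantile map and apply (8). Averaging $G^*$ over each quantile interval gives a nondecreasing function of $|S\cap I_a|$ without increasing the error.

Doing this for all values of the other counts defines a member of $\mathcal M_{ab}$. Let $V_{ab}$ be the statistic $V$ conditioned on the pair $(a,b)$. Given the tier counts of both datasets in a trade, each dataset is uniform among sets with its counts. By Jensen's inequality, the average of $\nu$ is thus at most $V_{ab}$, and $\operatorname{dist}_1(g,\mathcal M_{ab})\le\sqrt{2V_{ab}}$. Lemmas 11 and 13 give

$$\mathrm{Reg}_k(v)\le B+2\sum_{a<b}\sqrt{2V_{ab}}\le B+m^2\sqrt{2V}.$$

For the other two bounds, let $u$ be the minimizer in Lemma 11. Theorem 7 gives $B\le2\|v-u\|_1+\varepsilon/8$. The loss in a trade is at most $|v-u|(S[H])+|v-u|(S[H'])$. Both of these sets are uniform on $\Omega_k$, so $V\le2\|v-u\|_1$.

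Put $\eta=\varepsilon^2/(32m^4)$. Regret at most $\eta$ implies $B\le\varepsilon/4$ and $V\le2\eta$. Regret at least $\varepsilon$ implies $B\ge\varepsilon/2$ or $V\ge4\eta$. Accept when the empirical means satisfy $\widehat B\le3\varepsilon/8$ and $\widehat V\le3\eta$. By the multiplicative Chernoff bound, $O(1/\eta)$ samples suffice. ∎

### B.6 Proof of Theorem 10(a) and (c)

We assume that $1/\varepsilon$ is an integer and obtain errors $O(\varepsilon)$; rescaling $\varepsilon$ gives the statements. We view functions on $\Omega_k$ as functions of $U$.

**A small feature space.** Choose $q=O(\varepsilon^{-4}\log n)$ so that the fine influences in Lemma 12 sum to at most $\varepsilon^2$. There are $m'=O(\varepsilon^{-4}\log^2n)$ coarse nodes. Let $r$ be a power of two in $[m'/\varepsilon^2,2m'/\varepsilon^2]$, and let $D=\lceil C\varepsilon^{-2}\sqrt{\log n}\rceil$.

The first $r$ Walsh functions form an orthonormal basis, including the constant, for the functions on $[0,1]$ that are constant on $r$ equal bins. Let $\mathcal V$ be spanned by products of at most $D$ of them, in distinct coarse variables. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then $\dim\mathcal V\le(1+m'r)^D$.

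Expand an isotone $u:\Omega_k\to[0,1]$ in the full product Walsh basis. The squared coefficients of the terms involving $U_J$ sum to $\mathbb E\operatorname{Var}_{U_J}u\le\mathrm{Inf}_J(u)$. The terms outside $\mathcal V$ are of three kinds.

- Terms involving a fine variable have total squared weight at most $\varepsilon^2$.
- Terms involving more than $D$ variables have weight at most $\sum_J\mathrm{Inf}_J(u)/D\le\varepsilon^2$, by Lemma 12 with $q=0$.
- Terms with a later Walsh function in a coarse variable have weight at most $m'/r\le\varepsilon^2$. Indeed, a monotone $[0,1]$-valued function has average within-bin variance at most $1/r$.

Hence

$$\|u-\Pi u\|_2\le2\varepsilon.\tag{9}$$

**Part (a).** Take $M=\lceil100\varepsilon^{-2}\dim\mathcal V\rceil$ samples. Lift each $S_j$ to a vector $U^j$ drawn uniformly from the box $\{U:S(U)=S_j\}$. The lifted vectors are independent and uniform.

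Write $v_t=\mathbf 1[v>t]$ and $u_t=\mathbf 1[u>t]$. Let $p_t\in\mathcal V$ have as its coefficients the empirical Walsh coefficients of $v_t$. Then $\mathbb E\|p_t-\Pi v_t\|_2^2\le\dim\mathcal V/M$. By Markov's inequality, $\int_0^1\|p_t-\Pi v_t\|_2\,dt\le\varepsilon$ with probability at least $0.9$. Assume this event, and compare

$$\|v-u\|_1=\int_0^1\mathbb E[v_t+u_t-2v_tu_t]\,dt\qquad\text{with}\qquad\widehat L(u)=\int_0^1\mathbb E[p_t+u_t-2p_tu_t]\,dt.$$

Since $\mathcal V$ contains the constants, $|\mathbb Ep_t-\mathbb Ev_t|\le\|p_t-\Pi v_t\|_2$. If $u$ is isotone then so is $u_t$, and (9) gives

$$|\mathbb E[p_tu_t]-\mathbb E[v_tu_t]|\le\|p_t-\Pi v_t\|_2+|\mathbb E[v_t(\Pi u_t-u_t)]|\le\|p_t-\Pi v_t\|_2+2\varepsilon.$$

So $|\widehat L(u)-\|v-u\|_1|\le7\varepsilon$ for all isotone $u:\Omega_k\to[0,1]$ simultaneously.

Minimize $\widehat L$ over tier models, for the $m$ tiers of Theorem 7, whose values are multiples of $\varepsilon$. The least true error in this class lies in $[\mathrm{Reg}_k,\mathrm{Reg}_k+2\varepsilon]$. The minimum of $\widehat L$ therefore estimates the regret within $9\varepsilon$, and a minimizer has error at most $\mathrm{Reg}_k+16\varepsilon$.

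Such a model is specified by the set of pairs $(z,j)$ with $u(z)\ge j\varepsilon$, where $z$ is a count vector. This set must be closed under upgrading $z$ and lowering $j$. The objective is affine in its indicator, and the coefficients are sums of integrals of Walsh products over boxes. This is a minimum-weight closure problem on at most $(n+1)^m/\varepsilon$ vertices, which reduces to one minimum cut (Picard, 1976). The time is quasi-polynomial for fixed $\varepsilon$.

**Part (c).** Fix a ranking, and take a maximal family of tier models whose projections are pairwise more than $\varepsilon$ apart in $L_2$. The projections lie in the unit ball of $\mathcal V$, so the family has at most $(3/\varepsilon)^{\dim\mathcal V}$ members. By (9), it is a $5\varepsilon$-net for the tier models.

The class of tier models depends on the ranking only through the assignment of points to tiers, and there are at most $m^n$ assignments. For fixed $\varepsilon$, the union of the corresponding nets has log-cardinality at most $n\log m+n^{o(1)}=O(n\log\log n)$. By Hoeffding's inequality and a union bound, $O(n\log\log n)$ samples estimate the errors of all its members within $\varepsilon$.

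Return the least empirical error, and a ranking consistent with the tiers of its minimizer. By Theorem 7, both are within $O(\varepsilon)$ of optimal. ∎

### B.7 Proof of Theorem 8 and Theorem 10(b)

Throughout, $n$ is even and sufficiently large.

**Cells.** Let $L=\lfloor\frac1{10}\log_2n\rfloor$ and $w=\lceil\sqrt L\rceil$, and let $Q$ be an integer with $L\le Q\le e^{w/20}$. For $l=1,\dots,L$, cut $(2^lQ,2^{l+1}Q]$ into $Q$ *cells* of length $2^l$. There are $R=LQ$ cells, all within the first $n^{1/4}$ positions.

For $S$ uniform on $\Omega_{n/2}$, the memberships of these positions are within total variation $n^{-1/2}$ of independent fair bits. This follows by comparing sampling with and without replacement. We compute with fair bits and account for this error at the end.

Let $t_r$ be the last position of the first half of cell $r$, and put $Z_r=t_r^{-1/2}\sum_{i\le t_r}(2x_i-1)$. Let $Z'$ be the same vector after an independent uniform permutation inside each cell. Permuting only some of the cells produces $Z'_r$ for those cells and $Z_r$ for the others. Let $\widetilde Z$ be an independent copy of $Z$. The symbols $\wedge,\vee$ denote coordinatewise minimum and maximum.

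**Random terms.** A random *literal* is the condition $z_r\ge\theta$, with $r$ uniform among the cells and $\theta$ uniform in $[1,2]$. A random *term* is a conjunction of $w$ independent literals. It holds at $z$ with probability $\Psi(z)^w$, where

$$\Psi(z)=\frac1R\sum_r\psi(z_r),\qquad\psi(y)=\min\{1,(y-1)_+\}.$$

By the central limit theorem, $\mu=\mathbb E\Psi(Z)$ tends to a constant in $(0,1/2)$.

Changing $x_i$ moves $\Psi(Z)$ by at most $\delta_i=\frac2R\sum_{r:t_r\ge i}t_r^{-1/2}$, and

$$\sum_i\delta_i^2=\frac4{R^2}\sum_{r,r'}\frac{\min\{t_r,t_{r'}\}}{\sqrt{t_rt_{r'}}}\le\frac CL.$$

The Efron–Stein inequality gives $\operatorname{Var}\Psi(Z)\le C/L$.

The same bounded differences apply to $\Psi(Z\wedge\widetilde Z)$. Its mean is at most $\mu/2$, because $\Pr[\widetilde Z_r>1]\le1/2$. McDiarmid's inequality gives

$$\Pr[\Psi(Z\wedge\widetilde Z)>3\mu/4]\le e^{-cL}.\tag{10}$$

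**The effect of permuting a cell.** Let $D_r=|\psi(Z_r)-\psi(Z'_r)|$. We claim that

$$\mathbb ED_r^2\le1/Q,\qquad\mathbb ED_r\ge c/\sqrt Q.\tag{11}$$

Let the cell have length $2^l$, and let $\xi,\xi'$ be the sums of signs over its first half before and after permuting. Direct calculation gives $\mathbb E\xi^2=\mathbb E(\xi-\xi')^2=2^{l-1}$ and $\mathbb E(\xi-\xi')^4\le48\cdot4^{l-1}$. Since $2^lQ\le t_r\le2^{l+1}Q$, the first bound follows.

By the Paley–Zygmund inequality, $(\xi-\xi')^2\ge2^{l-2}$ with probability at least $1/192$. By Chebyshev's inequality, $|\xi|,|\xi'|\le\sqrt{t_r}/3$ except with probability $9/Q$. Independently, the contribution to $Z_r$ of the positions before the cell lies in $[4/3,5/3]$ with probability at least $c$. When all these events hold, $Z_r,Z'_r\in[1,2]$ and $D_r\ge(8Q)^{-1/2}$. This proves (11).

Put $D^+=\Psi(Z)-\Psi(Z\wedge Z')$. By (11) and the exchangeability of $(Z,Z')$, we have $\mathbb ED^+\ge c/\sqrt Q$ and $\mathbb E(D^+)^2\le1/Q$. For a constant $a$, define

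$$\mathcal G=\{\Psi(Z\wedge Z')\ge\mu-a/w\ \text{ and }\ \Psi(Z\vee Z')\le\mu+a/w\}.$$

Both quantities differ from $\Psi(Z)$ by at most $\frac1R\sum_rD_r$, whose second moment is at most $1/L$. Hence $\Pr[\mathcal G^c]\le C/a^2$. By Cauchy–Schwarz, we can fix $a$ so large that

$$\Pr[\mathcal G]\ge1/2,\qquad\mathbb E[D^+\mathbf 1_{\mathcal G}]\ge c/\sqrt Q.\tag{12}$$

**The random formula.** Draw $\Lambda=\lfloor\frac12(\mu+a/w)^{-w}\rfloor$ independent terms. Then $\Lambda(\mu-a/w)^w\ge c$, and on $\mathcal G$ we have $(1-\Psi(Z\vee Z')^w)^{\Lambda-1}\ge1/2$.

Below, $\Pr$ and $\mathbb E$ refer to the bits and permutations, and $\mathbf E$ refers to the terms. Put $\chi=\sum_\tau\Pr[\tau\text{ holds at }Z]^2$. By (10),

$$\mathbf E\chi=\Lambda\,\mathbb E\Psi(Z\wedge\widetilde Z)^w\le\tfrac12(3/4)^w+\mu^{-w}e^{-cL}\le(3/4)^w.\tag{13}$$

*Proof of Theorem 8.* Let $v(S)=1$ if some term holds at $Z$, and $v(S)=0$ otherwise. Each $Z_r$ is nondecreasing under upgrades and under inclusion. So $v$ is complete and nondecreasing under inclusion, and $1,\dots,n$ is a Shapley ranking by (1).

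Let $\mathcal E$ be the event that $\mathcal G$ holds, some term holds at $Z$ but not at $Z'$, and no other term holds at $Z\vee Z'$. By (12),

$$\begin{aligned}\mathbf E\Pr[\mathcal E]&=\mathbb E\Big[\mathbf 1_{\mathcal G}\,\Lambda\big(\Psi(Z)^w-\Psi(Z\wedge Z')^w\big)\big(1-\Psi(Z\vee Z')^w\big)^{\Lambda-1}\Big]\\&\ge\tfrac12\Lambda w(\mu-a/w)^{w-1}\,\mathbb E[D^+\mathbf 1_{\mathcal G}]\ \ge\ cw/\sqrt Q.\end{aligned}$$

We next show that no small set of cells accounts for this event. Define

$$e_r=\sum_\tau\Pr[\mathcal G,\ \tau\text{ holds at }Z,\text{ and a literal of }\tau\text{ on cell }r\text{ fails at }Z'].$$

A union bound over literals gives $\mathbf Ee_r\le\Lambda w(\mu+a/w)^{w-1}\mathbb ED_r/R\le Cw/(R\sqrt Q)$. The summands of $e_r$ are independent, so its variance is at most $\mathbf E\chi\le(3/4)^w\le Q^{-4}\le w^2/(R^2Q)$. Therefore $\mathbf E\|e\|_2\le Cw/\sqrt{RQ}$.

Taking expectations, there are constants $c_1,c_2>0$ and a choice of terms with

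$$\Pr[\mathcal E]-\sqrt{c_1R}\,\|e\|_2\ge c_2w/\sqrt Q.$$

Fix this choice.

A partition into at most $c_1R$ intervals cuts at most $c_1R$ cells. Permute only the uncut cells. This preserves all interval counts, and the new vector is at most $Z\vee Z'$. On $\mathcal E$, the value of $v$ falls from $1$ to $0$ unless all failing literals lie on cut cells. So $v$ changes with probability at least

$$\Pr[\mathcal E]-\sum_{r\text{ cut}}e_r\ge c_2w/\sqrt Q.$$

The permutation also preserves the uniform law on $\Omega_{n/2}$. Every function $u$ of the interval counts therefore satisfies $2\|v-u\|_1\ge c_2w/\sqrt Q-n^{-1/2}$.

Take $Q=\lfloor(c_2/3)^2L/\varepsilon^2\rfloor$, which lies in $[L,e^{w/20}]$ for the stated range of $\varepsilon$. Then $\|v-u\|_1>\varepsilon$, and $c_1R\ge c\,\varepsilon^{-2}\log^2n$. ∎

*Proof of Theorem 10(b).* Take $Q=L$, and let $\mathcal U$ be the event that exactly one term holds at $Z$. Restricting to $\mathcal G$ gives

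$$\mathbf E\Pr[\mathcal U]=\mathbb E\big[\Lambda\Psi(Z)^w(1-\Psi(Z)^w)^{\Lambda-1}\big]\ge2\gamma$$

for a constant $\gamma>0$. By (13), $\mathbf E[\Pr[\mathcal U]-\gamma(4/3)^w\chi]\ge\gamma$. So we can fix terms with $\Pr[\mathcal U]\ge\gamma$ and $\chi\le(3/4)^w/\gamma$.

We define two random utilities. Off $\Omega_{n/2}$, both have $v(\{i\})=1-i/n$ and vanish elsewhere. On $\Omega_{n/2}$, both equal $0$ when no term holds and $1$ when at least two hold. They differ on $\mathcal U$:

- In the first, each term receives an independent fair bit, and $v(S)$ is the bit of the term that holds.
- In the second, each set $S$ receives its own independent fair bit.

The first utility is always isotone, so its regret is zero.

For the second, note that $\mathcal U$ has measure at least $\gamma/2$ in $\Omega_{n/2}$. Given the first $n^{1/4}$ memberships, exactly one of $n-1,n$ belongs to $S$ with probability at least $1/3$. So $\mathcal U$ contains at least $\gamma|\Omega_{n/2}|/12$ disjoint pairs $A\cup\{n\}\preceq A\cup\{n-1\}$. Each is violated independently with probability $1/4$. By Lemma 11, the regret is at least $\gamma/60$ with probability $1-o(1)$.

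Next we check the promise on the ranking. In (1), the singletons contribute $1/(n(n-1))$ to $\phi_i-\phi_{i+1}$. The contribution of $\Omega_{n/2}$ is nonnegative for the first utility. For the second it has nonnegative mean, since the mean utility is isotone. It is also $1/(n-1)$ times an average of exponentially many independent bounded variables. By Hoeffding's inequality, the Shapley ranking is $1,\dots,n$ in both cases with probability $1-o(1)$.

Finally, the labels of $M$ samples have the same law in the two cases unless two sampled sets satisfy a common term. That event has probability at most $M^2(\chi+2n^{-1/2})\le M^2e^{-c\sqrt{\log n}}$. An estimator with error below $\gamma/120$ and success probability $0.9$ distinguishes the cases with advantage $0.8-o(1)$. Hence $M\ge e^{c\sqrt{\log n}}$. ∎
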